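# Peer feedback can lock out a better opinion on two-dimensional social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion model of Li, Chen, Yang, and Szolnoki, individuals imitate their neighbors according to a score that combines public information with peer feedback. We ask whether an opinion that is better in every score can always spread on an undirected, weighted, doubly periodic network. To first order in the selection intensity it can: it is favored on every sufficiently large torus formed from such a network. At fixed selection intensity it cannot. For any basic scores, any positive rewards for agreement, any disagreement scores that are both negative or both zero, and any $\beta_0>0$, we construct a network on which every finite group of either opinion dies out at all intensities $\beta\ge\beta_0$. On its tori of $N$ individuals, both fixation probabilities are exponentially small in $\sqrt N$, and the better opinion can lose from a majority arbitrarily close to two thirds. Finite groups also die out on a planar, vertex-transitive network, the kagome lattice with two sufficiently different edge weights, when the feedback is symmetric and $\beta$ times the difference of basic scores is below $\ln(7/6)$ in absolute value.

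**Conformity protects an established opinion in a well-mixed population. Local interactions are usually expected to remove this protection, because the holders of a better opinion can support each other in a cluster that then grows. We show that this expectation can fail under imitation, even when all ties are mutual and everyone follows the same rule. The edge weights can make a cluster's boundary retreat from three directions at once, whichever opinion is inside. No finite cluster is then large enough to survive, although weak-selection theory predicts that the better opinion is favored.**

## I. Introduction

Li *et al.* [1] proposed a model in which an opinion is judged by two sources of information: a publicly known basic score, and feedback from agreeing and disagreeing neighbors. Using coalescing random walks [2,3], they found the condition for a single holder of an opinion to be favored on a weighted network under weak selection. The two sources conflict when a better opinion is new, since public information supports it and peer feedback opposes it.

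In a large well-mixed population, feedback can win this conflict [4]. With local interactions, the usual conclusion is the opposite. Under noisy best response and logit learning, the risk-dominant convention is selected on low-dimensional lattices and spreads through small cohesive groups [5–8]. Durrett and Levin argued more generally that space replaces bistability by a single winner [9].

The classical exception is Toom's cellular automaton, in which islands of either phase shrink even under a bias [10–13]. Its rule uses an oriented neighborhood. Recently, Stahl, Lake, and Khemani obtained Toom-like dynamics from ferromagnetic couplings by attaching spins to baths at different temperatures [14]. Chowdhury used hierarchies of reciprocal weights to produce directed influence in evolutionary games on graphs of fixed size [15]. We know of no earlier result showing that pairwise comparison on an undirected lattice can eliminate arbitrarily large clusters of a better opinion.

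In this work we show that it can. We first prove that weak selection favors the better opinion on all large doubly periodic networks. We then construct networks that eliminate every finite cluster at fixed selection intensity, however large the advantage of the better opinion. Finally, for symmetric feedback and a moderate public advantage, we obtain the same effect on a weighted kagome lattice, where all individuals are equivalent.

Section II defines the model, Section III gives the results, and Section IV discusses them. The coalescence estimates are derived in the Appendix.

## II. Model

We use the model of Ref. [1]. Individuals occupy the vertices of a connected graph $G$ without loops, with weights $\omega_{ij}=\omega_{ji}$. We write $\omega_i=\sum_j\omega_{ij}$ and $p_{ij}=\omega_{ij}/\omega_i$. Individual $i$ holds opinion $A$ ($s_i=1$) or $B$ ($s_i=0$) and has total score

$$
f_i=\begin{cases}\delta_A+\sum_j\omega_{ij}[as_j+b(1-s_j)],&s_i=1,\\ \delta_B+\sum_j\omega_{ij}[cs_j+d(1-s_j)],&s_i=0.\end{cases}\tag{1}
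$$

We call the sum the *feedback score*, and put $\delta=\delta_A-\delta_B$. In continuous time, $i$ copies $j$ at rate

$$
p_{ij}F(f_j-f_i),\qquad F(u)=\frac1{1+e^{-\beta u}}.\tag{2}
$$

Thus each individual changes opinion at rate at most one. The generator of the process is denoted by $\mathcal L$. Opinion $A$ is *better* if $\delta\ge0$, $a\ge d$, and $b\ge c$, with at least one inequality strict.

A network is *doubly periodic* if its degrees are finite, its vertices form finite *cells* indexed by a lattice $\Lambda\cong\mathbb Z^2$, and its weights are invariant under $\Lambda$. For large $L$, its quotient by $L\Lambda$ is a torus $G_L$ whose size $N$ is proportional to $L^2$. On $G_L$, let $\rho_A$ be the probability that one uniformly placed $A$ takes over a population of $B$. Define $\rho_B$ likewise.

Given linear forms $h_0,h_1,h_2$ on the plane that are pairwise independent and sum to zero, put $\|x\|=\max_kh_k(x)$. This is comparable to Euclidean length, and its balls are triangles.

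We call the infinite network *locked* if there are such forms and constants $C,\gamma>0$ with the following property. Whenever either opinion starts inside the cells with $\|x\|\le R$, where $R\ge1$,

$$
\begin{aligned}
\Pr[\text{it ever reaches a cell with }\|x\|\ge R+r]&\le CR^2e^{-\gamma r},\\
\Pr[\text{it is still present at time }t]&\le Ce^{CR-\gamma t}.
\end{aligned}\tag{3}
$$

Started from one individual, the processes on $G$ and $G_L$ agree until the new opinion travels a distance of order $L$. Hence a locked network satisfies

$$
\rho_A,\ \rho_B\le Ce^{-\gamma\sqrt N}.\tag{4}
$$

Here and below, positive constants may change between occurrences.

## III. Results

### A. Condition for $\rho_A>1/N$ under weak selection

At $\beta=0$, ancestral lines on $G_L$ jump from $i$ to $j$ at rate $p_{ij}/2$. They move independently until they meet, and then move as a single walker. Let $t_{ij}$ and $t_{ijk}$ be the mean times for two and three walkers to coalesce completely. Let $\mu_{ijk}$ be the mean time of the first meeting among three.

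Put $W=\sum_i\omega_i$ and $[g]=W^{-1}\sum_{i,j,k}\omega_{ij}\omega_{ik}g_{ijk}$, and define

$$
V=\frac1W\sum_{i,j}\omega_{ij}t_{ij},\quad T=[t_{jk}],\quad T'=[t_{ij}+t_{ik}-t_{jk}],\quad M=[\mu_{ijk}].
$$

In continuous time, the first-order formula of Ref. [1] reads

$$
2N\frac{d\rho_A}{d\beta}\Big|_{0}=\delta V+(a-b-c+d)[t_{ijk}-t_{ik}]+(b-d)[t_{ij}]+(c-d)[t_{jk}-t_{ik}].
$$

Among three walkers, one pair merges at the first meeting and the other two pairs merge at the second. Therefore $t_{ij}+t_{ik}+t_{jk}=\mu_{ijk}+2t_{ijk}$, and

$$
4N\frac{d\rho_A}{d\beta}\Big|_{0}=2\delta V+(a-d)T+(b-c)T'-(a-b-c+d)M.\tag{5}
$$

The Appendix shows that, for every doubly periodic network and large $L$,

$$
V,\ T,\ T'\ge N/C,\qquad 0\le M\le CN/\ln N.\tag{6}
$$

Equations (5) and (6) give our first result.

**Theorem 1.** *Fix a doubly periodic network and scores for which $A$ is better. For every sufficiently large $L$, we have $\rho_A>1/N$ on $G_L$ for all sufficiently small $\beta>0$.*

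They also show that the critical ratios $(a/d)^*$ and $(b/c)^*$ for purely positive and purely negative feedback are both $1+O(1/\ln N)$. The underlying logarithmic effect is known on $\mathbb Z^2$ [16].

The range of $\beta$ in Theorem 1 depends on $L$. From now on we keep $\beta$ fixed.

### B. A criterion for locking

The use of linear forms that sum to zero comes from Toom's theory of eroders [10,13]. We combine it with a supermartingale.

**Lemma.** *Suppose there are $\theta>1$ and functions $Z_0,Z_1,Z_2$ on states with finitely many $A$'s such that*

$$
C^{-1}\sum_x\theta^{h_k(x)}\le Z_k\le C\sum_x\theta^{h_k(x)},\qquad \mathcal LZ_k\le-\gamma Z_k,\tag{7}
$$

*where the sums run over cells containing an $A$. Then Eq. (3) holds for opinion $A$.*

*Proof.* The number of $A$'s is dominated by a linear birth process, so the chain does not explode. With $Z=Z_0+Z_1+Z_2$, the process $e^{\gamma t}Z$ is therefore a nonnegative supermartingale. Initially $Z\le CR^2\theta^R$. Whenever cell $x$ contains an $A$, we have $Z\ge\theta^{\|x\|}/C\ge1/C$. The maximal inequality gives the first bound in Eq. (3), and Markov's inequality gives the second. ∎

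### C. Locked networks for arbitrarily large advantages

**Theorem 2.** *Let $a,d>0$, and let either $b,c<0$ or $b=c=0$. For any $\delta_A,\delta_B$ and any $\beta_0>0$, there is a doubly periodic weighted network that is locked for every $\beta\ge\beta_0$, with constants independent of $\beta$.*

*Moreover, for every $\tau<2/3$ and large $L$, there is a state of $G_L$ in which a fraction at least $\tau$ holds $A$, and from which $B$ fixes within time $CL$ with probability at least $1-Ce^{-\gamma L}$.*

This covers every score matrix with the signs prescribed in Ref. [1], as well as Case II of that paper. In the construction, each cell approximately computes the majority of three inputs. A path carries input 0, and inputs 1 and 2 can overwrite it only by acting together. The weights decrease along the path, so a series of amplifiers then restores their scale.

**The network.** Let $\Lambda$ be the triangular lattice generated by $e_0,e_1,e_2$, with $e_0+e_1+e_2=0$. Set $h_k(e_k)=-2$ and $h_k(e_j)=1$ for $j\ne k$. We choose, in this order, a small $\varepsilon$ with $1/\varepsilon$ an integer, a large integer $m$, and a large factor $K$ multiplying all weights. Until the last step we take $K=1$.

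A cell is a sequence of *blocks*: first $m$ *links*, then several *amplifiers*. Each block ends in an *output pair*, consisting of an output vertex and an adjacent partner. The last block supplies the output pair of the cell. *Input $k$* of cell $x$ is the output vertex of cell $x+e_k$.

The links form a path $y_1,\dots,y_{4m}$, and $y_0$ denotes input 0. The edge $y_{r-1}y_r$ has weight $w_r$, where $w_1=\varepsilon$.

- If $r\equiv1$ or $2\pmod4$, join $y_r$ to input 1 or input 2, respectively, with weight $\varepsilon^3w_r$. Put $w_{r+1}=(\varepsilon-\varepsilon^3)w_r$.
- Otherwise put $w_{r+1}=\varepsilon w_r$.

Each link consists of four vertices $y_{4l+1},\dots,y_{4l+4}$. Its output vertex is the fourth, and the partner is the third.

To add an amplifier, let $w$ be the weight within the preceding output pair. Take $\varepsilon^{-2}$ *leaves*, one *hub*, and a new output pair.

- Join each leaf to the preceding output vertex with weight $\varepsilon^3w$, and to the hub with weight $\varepsilon w$.
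- Join the hub to both members of the new pair with weight $\varepsilon^4w$.
- Join the members of the new pair with weight $2w$.

We stop when the last pair has weight in $[1,2)$. A cell then has $J\le Cm$ blocks, each with at most $q=\varepsilon^{-2}+3$ vertices. Constants below do not depend on $m$ unless indicated.

Every $y_r$ has weighted degree $(1+\varepsilon)w_r$. It therefore samples its predecessor at rate $p=1/(1+\varepsilon)$, and an attached input 1 or 2 at rate $\phi=\varepsilon^3p$.

**Comparison of scores.** For small $\varepsilon$, depending only on $a,b,c,d$, the feedback scores satisfy four strict comparisons.

(i) A path vertex that agrees with its predecessor, or an output vertex that agrees with its partner, outscores its downstream neighbors. These are the next path vertex, the next leaves, or, for the output of a cell, the path vertices attached to it. Indeed, if the agreeing edge has weight $w$, its score is at least $\min(a,d)w-O(\varepsilon w)$, whereas theirs are $O(\varepsilon w)$.

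(ii) If $y_{r-1},y_r,y_{r+1},y_{r+2}$ read $BABB$, then $y_{r+1}$ outscores $y_r$. For $b<0$, their scores are $O(\varepsilon w_r)$ and $bw_r+O(\varepsilon w_r)$. For $b=c=0$, they are $d\varepsilon^2w_r+O(\varepsilon^4w_r)$ and $O(\varepsilon^3w_r)$.

(iii) A $B$ hub whose leaves all hold $B$ outscores both members of its output pair. Its score is $dw/\varepsilon+O(\varepsilon^4w)$, and theirs are $O(w)$.

(iv) If all leaves and the preceding output vertex hold $B$, then the leaves outscore an $A$ hub. The scores are $(c\varepsilon+d\varepsilon^3)w$ and $bw/\varepsilon+O(\varepsilon^4w)$.

We choose $\varepsilon$ so that these comparisons also hold with the opinions exchanged. It then suffices to prove Eq. (7) for $A$.

Let $\mathcal L_\infty$ be the generator obtained by replacing $F$ by 1 when the copied vertex has the higher feedback score, and by 0 when it has the lower one. At ties we retain $F$. Let $I_x$ indicate that the output pair of cell $x$ contains an $A$.

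**Removing $A$ from a cell.** We use four sets of exempt vertices. The set $E_0$ is the whole path. For $k=1,2$, the set $E_k$ consists of the path vertices attached to input $k$. The set $E_*$ is empty. A block is *$k$-clean* if all its vertices outside $E_k$ hold $B$. For a cell $x$, consider the conditions

$$
\begin{aligned}
H_0&:\ y_{4m-1}\text{ and }y_{4m}\text{ hold }B,\\
H_1&:\ I_{x+e_0}=I_{x+e_2}=0,\\
H_2&:\ I_{x+e_0}=I_{x+e_1}=0,\\
H_*&:\ I_{x+e_0}=I_{x+e_1}=I_{x+e_2}=0.
\end{aligned}
$$

Assume $H_k$. Under $\mathcal L_\infty$, no transition spoils a $k$-clean block whose predecessors are all $k$-clean. If the block holds only $B$ and receives only $B$ inputs, this follows from (i). For links with $k=0$ there is nothing to check. A link with $k=1,2$ may also have an $A$ at its exempt vertex. That $A$ lies in a pattern $BABB$, so it cannot spread backward by (i), or forward by (ii).

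The first block that is not $k$-clean contains an $A$ that changes at rate at least $\varepsilon^5$. In a link, take the first $A$ and use (i). In an amplifier, use (i) if some leaf holds $A$. Otherwise use (iv) if the hub holds $A$, and (iii) if it does not.

Let $l$ be the index of this first block, and let $n$ be its number of $A$'s. Put $\zeta=\varepsilon^5/(q+2)$ and

$$
\Psi^k=J+1-l-\zeta^n,
$$

with $\Psi^k=0$ if all blocks are $k$-clean. Nonzero values lie in $[1/2,J]$.

An increase of $n$ raises $\Psi^k$ by at most $\zeta^n$. A decrease lowers it by at least $\zeta^{n-1}-\zeta^n$, also when the block becomes clean. The drift is thus at most $q\zeta^n-\varepsilon^5(\zeta^{n-1}-\zeta^n)\le-\zeta^q$. Consequently,

$$
\mathcal L_\infty\Psi^k\le-\frac{\Psi^k}{Cm}\quad\text{under }H_k,\qquad \mathcal L_\infty\Psi^k\le Cm^2\quad\text{always}.\tag{8}
$$

**Attenuation along the path.** We next show that inputs 1 and 2 can overrule input 0. Let $s_r$ be the opinion of $y_r$ for $r\ge1$, and set $s_0=0$. Put $o_r=\max(s_{r-1},s_r)$ and $o_0=0$. Assume first that $H_*$ holds.

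If $o_r=0$, then $y_r$ cannot change, by (i). The variable $o_r$ can increase only when $y_{r-1}$ copies its predecessor, which happens at rate at most $po_{r-1}$. If $o_r=1$ and $o_{r-1}=0$, then $y_r$ copies its predecessor at rate $p$, and $o_r$ becomes zero. These transitions contribute at most $p(o_{r-1}-o_r)$ to the drift of $o_r$.

For $r\equiv2\pmod4$, inputs 1 and 2 also reset $y_{r-1}$ and $y_r$, each at rate $\phi$. Hence

$$
\begin{aligned}
\mathcal L_\infty o_r&\le p(o_{r-1}-o_r)-\phi(o_r-s_{r-1}s_r),\\
\mathcal L_\infty(s_{r-1}s_r)&\le(o_r-s_{r-1}s_r)-2\phi s_{r-1}s_r.
\end{aligned}
$$

For these $r$, put $\tilde o_r=o_r+\frac\phi2s_{r-1}s_r$ and $p_r=p+\phi^2$. For all other $r$, put $\tilde o_r=o_r$ and $p_r=p$. Since $\phi\le1/2$, we obtain

$$
\mathcal L_\infty\tilde o_r\le po_{r-1}-p_ro_r.\tag{9}
$$

Choose $\kappa\in(0,1)$ such that $\alpha=(1-\kappa)^4(1+\phi^2/p)>1$. Define coefficients by $\ell_{4m}=1$ and $p\ell_{r+1}=(1-\kappa)p_r\ell_r$, so that $\ell_r\le C\alpha^{r/4-m}$. Let

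$$
\Phi=\sum_{r=1}^{4m}\ell_r\tilde o_r.
$$

Then $\Phi\le C$, and $\Phi\ge1$ whenever $H_0$ fails. Summing Eq. (9) gives $\mathcal L_\infty\Phi\le-\kappa p\Phi/2$.

Changing the output pair of $x+e_0$ affects, within the path, only the rates of $y_1$ and $y_2$. A change at either vertex alters $\Phi$ by at most $C\alpha^{-m}$. Thus, whenever $I_{x+e_1}=I_{x+e_2}=0$,

$$
\mathcal L_\infty\Phi\le-\frac{\kappa p}2\Phi+C\alpha^{-m}I_{x+e_0}.\tag{10}
$$

**Completion of the proof.** For each cell, define

$$
\psi^0=\Psi^0+\alpha^{-m}\Psi^*+C_1m^2\Phi,\qquad \psi^k=\Psi^k+\alpha^{-m}\Psi^*\quad(k=1,2).
$$

We take $C_1$ large enough that, when $H_0$ fails, half the negative drift of $C_1m^2\Phi$ absorbs $\mathcal L_\infty\Psi^0+\Psi^0$. Note that $I_x\le2\psi_x^k\le Cm^2$, so $\mathcal L_\infty\psi_x^k\le Cm^3$ in every state.

Use this last bound if $I_{x+e_j}=1$ for some $j\ne k$. Otherwise use Eqs. (8) and (10). In both cases,

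$$
\mathcal L_\infty\psi_x^k\le-\frac{\psi_x^k}{Cm}+Cm^3\sum_{j\ne k}\psi_{x+e_j}^k+Cm^2\alpha^{-m}\psi_{x+e_k}^k.
$$

Take $\theta=m^5$ and $Z_k=\sum_x\theta^{h_k(x)}\psi_x^k$. Shifting the sums gives

$$
\mathcal L_\infty Z_k\le\Big(-\frac1{Cm}+\frac{2C}{m^2}+Cm^{12}\alpha^{-m}\Big)Z_k.\tag{11}
$$

Fix $m$ so large that the bracket is negative. The function $\psi_x^k$ vanishes if cell $x$ has no $A$, and is at least $\alpha^{-m}/2$ otherwise. This gives the two-sided bound in Eq. (7).

Now multiply all weights by $K$, which leaves $p_{ij}$ unchanged. By periodicity, nonzero differences between feedback scores are at least $K\Delta$ for some $\Delta>0$. For $K\Delta>|\delta|$ and $\beta\ge\beta_0$, the flip rates of $\mathcal L$ and $\mathcal L_\infty$ differ by at most $e^{-\beta_0(K\Delta-|\delta|)}$. Both rates vanish unless the cell or an adjacent cell contains an $A$. Hence

$$
|\mathcal LZ_k-\mathcal L_\infty Z_k|\le C(m)e^{-\beta_0(K\Delta-|\delta|)}Z_k.
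$$

For large $K$, Eq. (7) holds uniformly in $\beta\ge\beta_0$, and the network is locked.

For the last assertion, consider the triangle $\|x\|\le R$. Its vertices are $Re_0,Re_1,Re_2$, and it contains $3R^2/2+O(R)$ cells. Each $h_k$ varies by $3R$ on it, while every nonzero lattice vector has $|h_k|\ge2$ for some $k$. The triangle therefore embeds in $G_L$ when $R<2L/3$.

Fill it with $A$, taking $R=(2/3-2\xi)L$ with $\xi>0$ small. As $L\to\infty$ and then $\xi\to0$, the fraction holding $A$ tends to $2/3$. Equation (3), with $r=\xi L$ and $t$ a large multiple of $L$, completes the proof. ∎

### D. The breathing kagome lattice

The preceding network assigns different roles to different individuals. We now show that locking does not require this.

The kagome lattice consists of upward and downward triangles that share corners. Give the upward triangles edge weight $K$ and the downward triangles edge weight $1/K$. The resulting *breathing* kagome lattice is planar and vertex-transitive, and every vertex has four neighbors.

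**Theorem 3.** *Let $a=d>b=c$, $\beta>0$, and $\beta|\delta|<\ln(7/6)$. For all sufficiently large $K$, the breathing kagome lattice is locked.*

For comparison, without feedback the number of $A$'s on this lattice is a time-changed biased random walk. For $\delta>0$ it gives $\rho_A\to1-e^{-\beta\delta}$, which can be close to $1/7$ in the stated range.

The hypotheses are symmetric, so we again treat only $A$. Put $\lambda=e^{\beta\delta}<7/6$.

**Transition rates.** Take the heavy triangles as cells, indexed by $\Lambda=\{x\in\mathbb Z^3:x_0+x_1+x_2=0\}$. With $u_0,u_1,u_2$ the unit vectors, vertex $(x,j)$ has light edges to $(x+u_j-u_i,i)$ for $i\ne j$. Each light neighbor is sampled at rate $\eta=1/(2K^2+2)$.

Let $\sigma_x$ be the majority opinion in cell $x$. Of the two cells reached from $(x,j)$, let $n_j$ be the number whose majority differs from $\sigma_x$. A cell is either unanimous or *split*, in which case it has one dissenter.

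Up to a common constant, the feedback score of a vertex is $-(a-b)$ times the weight of its disagreeing edges. This weight is $2K$ for a dissenter, $K$ for the other members of a split cell, and $0$ in a unanimous cell, each with error at most $2/K$. Since $e^{-\gamma K}=o(\eta^2)$, we have the following rates.

(a) A dissenter reverts at rate $1-O(\eta)$. Every other vertex changes at rate $O(\eta)$.

(b) If $x$ and its six adjacent cells are unanimous, then $(x,j)$ changes at rate $\eta n_j[F(-\delta)\lambda^{1-\sigma_x}+O(1/K)]$.

(c) If $x$ is split and its adjacent cells are unanimous, then a majority member $(x,j)$ changes at rate $\eta n_j+O(\eta^2)$.

A cell thus reverses mainly through two changes in quick succession. We first study an auxiliary process, with generator $\overline{\mathcal L}$, in which $\sigma_x$ flips at rate

$$
\lambda^{1-\sigma_x}(n_0n_1+n_0n_2+n_1n_2).\tag{12}
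$$

We then transfer the estimate to the actual process.

**Retreat of a row.** Put $h_k(x)=-x_k$, fix $k$, and call the level sets of $h_k$ *rows*. Both light edges of $(x,k)$ lead to the row below. Each other vertex of $x$ has one light edge to the row above and one within its own row.

Suppose both upper neighbors of $x$ have majority $B$. According as $x$ has zero, one, or two disagreeing neighbors in its row, Eq. (12) gives

$$
\text{rate}(B\to A)\le0,\ 2\lambda,\ 5\lambda,\qquad \text{rate}(A\to B)\ge1,\ 2,\ 4.\tag{13}
$$

Assign the value $g(n)$ to each maximal run of $n$ cells with majority $A$ in a row, where

$$
g(1)=7,\qquad g(n)=5n+3\quad(n\ge2).
$$

Every change from $B$ to $A$ raises the total value by between 2 and 7. Equality in Eq. (13) therefore gives the largest drift, which we now bound.

Extending a run gains at least 5. Closing a gap of one cell gains at most 4 and occurs at rate $5\lambda$, so it contributes no more than two separate extensions at rate $2\lambda$. We can thus charge $4\lambda[g(n+1)-g(n)]$ to each run for all increases.

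Losses at the ends contribute $-28$ for $n=1$, $-24$ for $n=2$, and $-20$ for $n\ge3$. Interior losses contribute $-(2n-2)$ for $n\ge3$. The drift of a run is therefore at most

$$
24\lambda-28\quad(n=1),\qquad20\lambda-24\quad(n=2),\qquad20\lambda-18-2n\quad(n\ge3).\tag{14}
$$

Because $\lambda<7/6$, this is at most $-2\kappa g(n)$ for some $\kappa>0$ independent of $n$.

Put $v_x=\theta^{h_k(x)}$. Let $Y(\sigma)$ be the sum of the values of all runs, each multiplied by the weight $v_x$ of its row. Then $5\sum_xv_x\sigma_x\le Y\le7\sum_xv_x\sigma_x$.

A cell to which Eq. (13) does not apply adds at most $Cv_x$ to the drift. It has an upper neighbor with majority $A$ and weight $\theta v_x$, and each such neighbor accounts for at most two cells. Fixing $\theta$ large, independently of $K$, we obtain

$$
\overline{\mathcal L}Y\le(-2\kappa+C/\theta)Y\le-\kappa Y.\tag{15}
$$

**Return to the actual process.** Let $\chi_x$ indicate that cell $x$ is split, and put

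$$
X_1=\sum_xv_x\chi_x,\qquad X_2=\sum_xv_x\chi_x\sum_{y\sim x}\chi_y.
$$

A cell can split only if it or an adjacent cell contains an $A$. Hence (a) gives, with constants independent of large $K$,

$$
\mathcal LX_1\le-\tfrac12X_1+C\eta(Y+X_1),\qquad \mathcal LX_2\le-X_2+C\eta X_1.\tag{16}
$$

Let $\nabla_xY$ be the change in $Y$ when $\sigma_x$ is flipped, so $|\nabla_xY|\le7v_x$. If $x$ is split with dissenter $j$, put $\nu_x=\sum_{i\ne j}n_i$. Otherwise put $\nu_x=0$. Define

$$
\widetilde Y=Y+\eta\sum_x\nu_x\nabla_xY.
$$

If $r_x$ is the actual flip rate of $\sigma_x$, then cell $x$ contributes $r_x\nabla_xY+\eta\mathcal L(\nu_x\nabla_xY)$ to $\mathcal L\widetilde Y$. There are four cases.

**Case I:** Cell $x$ and its adjacent cells are unanimous. Then $r_x=0$. By (b), the contribution is $2\eta^2F(-\delta)[1+O(1/K)]$ times the contribution of $x$ to $\overline{\mathcal L}Y$. It vanishes unless $x$ or an adjacent cell has majority $A$.

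**Case II:** Cell $x$ is unanimous and an adjacent cell is split. By (a), the contribution is $O(\eta^2v_x)$.

**Case III:** Cell $x$ is split and its adjacent cells are unanimous. By (c), $r_x=\eta\nu_x+O(\eta^2)$. Reversion of the dissenter contributes $-\eta[1-O(\eta)]\nu_x\nabla_xY$, which cancels the leading term. All other transitions affecting $\nu_x\nabla_xY$ have total rate $O(\eta)$. The contribution is again $O(\eta^2v_x)$.

**Case IV:** Cell $x$ and an adjacent cell are split. The contribution is $O(\eta v_x)$.

The weights of the cells in Cases II–IV sum to at most $CX_1$, and those in Case IV sum to at most $X_2$. Therefore

$$
\mathcal L\widetilde Y\le2\eta^2F(-\delta)\overline{\mathcal L}Y+\frac{C\eta^2}KY+C\eta^2X_1+C_2\eta X_2.\tag{17}
$$

Finally, set

$$
Z_k=\widetilde Y+\eta^{3/2}X_1+C_2\eta X_2.
$$

Since $\nabla_xY<0$ only when $\sigma_x=1$, for large $K$ we have

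$$
\tfrac12Y+\eta^{3/2}X_1\le Z_k\le Y+X_1.
$$

For fixed $K$, this is the two-sided bound in Eq. (7). Equations (15)–(17) give

$$
\mathcal LZ_k\le-\eta^2\big[2\kappa F(-\delta)-C/K-C\eta^{1/2}\big]Y-\big[\tfrac12\eta^{3/2}-C\eta^2\big]X_1.
$$

Both brackets are positive for large $K$. Hence $\mathcal LZ_k\le-\gamma Z_k$, and the Lemma proves Theorem 3. ∎

## IV. Conclusion

We have shown that peer feedback can prevent a better opinion from spreading on an undirected two-dimensional network. Under the sign conditions of Theorem 2, no fixed advantage in the basic or feedback scores suffices on all such networks. With symmetric feedback and a moderate public advantage, two edge weights on the kagome lattice already suffice for locking.

The limits of weak selection and large population size are known not to commute in well-mixed populations [17]. There, a sufficiently large majority overcomes the barrier. On our networks a cluster is eroded from its boundary, whatever its size, and the better opinion can lose from a majority of nearly two thirds. Yet Theorem 1 shows that the first-order criterion favors it on the same tori.

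Several restrictions should be kept in mind. The network of Theorem 2 depends on the scores and on $\beta_0$, has widely separated weights, and is not claimed to be planar. We do not claim that the constant $7/6$ is optimal, and we have proved only an upper bound on the fixation probabilities. Both constructions lack central symmetry. Whether a centrally symmetric network can be locked against a better opinion remains open.

## Appendix

We prove Eq. (6). On $G_L$, all degrees and nonzero weights lie between positive constants. In particular, $\pi_i=\omega_i/W$ is of order $1/N$.

**Lower bounds.** Apply the generator of two independent walkers to $t_{ij}$. The result is $-1$ off the diagonal and $\sum_jp_{ij}t_{ij}$ at $(i,i)$. Its stationary mean is zero, so

$$
[t_{ij}]=W\sum_{i,j}\pi_i^2p_{ij}t_{ij}=W\Big(1-\sum_i\pi_i^2\Big).
$$

Thus $V\ge N/C$. Averaging the first-step equation $t_{ij}=1+\frac12\sum_k(p_{ik}t_{kj}+p_{jk}t_{ik})$ over edges gives

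$$
V=1+W^{-1}\sum_{i,j,k}\omega_{ij}p_{ik}t_{jk}\le1+CT.
$$

In the coalescing system, $j$ and $k$ have merged once both have merged with $i$. Hence $t_{jk}\le t_{ij}+t_{ik}$, and every term of $T'$ is nonnegative. Keeping only the terms with $j=k$ gives $T'\ge V/C$.

**Two walkers.** Let $S_t(i,j)$ be the probability that two independent walkers have not met by time $t$. Let $\tau_{ij}$ be their random meeting time, and put $\varphi_{ij}=Ee^{-\tau_{ij}/L}$.

By the Dirichlet principle, $\varphi$ minimizes $\mathcal E(f,f)+L^{-1}\|f\|_{\pi\otimes\pi}^2$ among functions equal to one on the diagonal, where $\mathcal E$ is the Dirichlet form of the pair. The minimum is

$$
\sum_i\pi_i^2\Big[L^{-1}+\sum_jp_{ij}(1-\varphi_{ij})\Big].\tag{A1}
$$

Use the test function $f=\big(1-\ln(1+z)/\ln L^{1/4}\big)_+$, where $z$ is the distance between the walkers' cells. Its energy is $O(1/(N\ln L))$ and its squared norm is $O(L^{1/2}/N)$. Each edge has $L^2$ translates in Eq. (A1), and $1-\varphi_{ij}\ge(1-e^{-1})S_L(i,j)$. Therefore

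$$
S_L(i,j)\le C/\ln L\qquad\text{for adjacent }i,j.\tag{A2}
$$

**Three walkers.** Let $S_t(i,j,k)$ be the probability that no two of three independent walkers have met by time $t$. An argument $\pi$ denotes averaging that starting point over $\pi$.

We use the following facts about Lorentzian polynomials [18, Sec. 2.1, Theorem 2.10, and Corollary 3.5]. They form a closed class containing $(\sum_iz_i)^3$. The class is preserved by nonnegative linear substitutions and by deleting all monomials that are not squarefree. The Hessian of each first partial derivative of a Lorentzian cubic has at most one positive eigenvalue.

Start from the squarefree part of $(\sum_iz_i)^3$. Repeatedly substitute the transition matrix for time $h$ and take the squarefree part. This gives the generating polynomial of the probabilities that the walkers are distinct at times $0,h,\dots,t$. Letting $h=t/2^n\to0$ shows that $\sum_{i,j,k}S_t(i,j,k)z_iz_jz_k$ is Lorentzian.

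Thus the nonnegative matrix $Q=S_t(i,\cdot,\cdot)$ has at most one positive eigenvalue. It follows that

$$
\frac{Q(j,\pi)Q(k,\pi)}{Q(\pi,\pi)}-Q(j,k)
$$

is positive semidefinite, with diagonal entries at most $Q(j,\pi)^2/Q(\pi,\pi)$. The Cauchy–Schwarz inequality, together with $Q(j,\pi)\le S_t(i,j)$, gives

$$
S_t(i,j,k)\le\frac{2S_t(i,j)S_t(i,k)}{S_t(i,\pi,\pi)}.\tag{A3}
$$

A stationary walker coincides with an independent walker at any given time with probability at most $C/N$. A meeting lasts one time unit with probability $e^{-1}$. Hence $S_L(i,\pi,\pi)\ge1-C(L+1)/N\ge1/2$ for large $L$. Equations (A2) and (A3) now give $S_L(i,j,k)\le C/\ln^2L$ whenever $j$ and $k$ are neighbors of $i$.

For a reversible continuous-time chain, the largest mean meeting time is at most a universal constant times the largest mean hitting time [19]. Effective resistances on $G_L$ are $O(\ln L)$, by comparison with the square torus along periodic paths. The commute-time identity therefore gives $\max t_{ij}\le CN\ln L$. Applying the Markov property at time $L$, we conclude that for neighbors $j,k$ of $i$,

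$$
\mu_{ijk}\le L+S_L(i,j,k)\max_{i',j'}t_{i'j'}\le CN/\ln N.
$$

Since $[1]$ is bounded, $M\le CN/\ln N$. ∎
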